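# Consensus by Stretching: An Elementary Proof That Common Ground Is Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

Deliberation platforms look for regions of agreement using a finite sample of statements. Blair et al. (2026) model such a region as an interval and bound the number of statements needed to learn it. Their proof combines a pseudo-dimension computation with two general theorems on covering numbers. We give a short proof that relies on no result from learning theory and cites no concentration inequality. Its one idea is that unrepresentative samples can be stretched, without overlap, into a slightly larger cube, so their total volume must be small. The argument recovers the original theorem with its explicit constants. It also removes a logarithmic term: for $n$ voters, $30n^2\epsilon^{-2}\ln(2/\delta)$ samples suffice.

## 1 Introduction

A platform that reports common ground among its participants needs some assurance that the agreement is not an accident of which statements were submitted. Blair, Armstrong, Alouf-Heffetz, Talmon and Grossi [2] provide this assurance in a one-dimensional opinion space. Each of $n$ voters approves an interval, $m$ issues are drawn from an unknown distribution, and a candidate interval is scored by the net approval of the issues inside it. Their main theorem (Theorem 4.2 of [2]) concerns sample sizes satisfying

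$$
m\ \ge\ \frac{32n^2}{\epsilon^2}\left(2\ln\frac{32en}{\epsilon}+\ln(12e)+\ln\frac1\delta\right). \tag{1}
$$

It states that, with probability at least $1-\delta$, every interval then has an empirical score within $\epsilon$ of its true score. Empirical Risk Minimization (ERM) therefore loses at most $2\epsilon$.

Their proof first shows that the relevant function class has pseudo-dimension 2. It then invokes Haussler's bound on covering numbers and a uniform convergence theorem proved by symmetrization [1, Theorems 18.4 and 17.1]. Most of the work lies inside these two cited results.

We avoid all three ingredients. A single voter's contribution to a score depends only on the masses of two intervals, so it is enough that every interval receives about the right share of the sample. We prove this by comparing the volumes of two cubes. The paper offers:

- A proof from first principles of the theorem of [2], for every issue distribution, including those with atoms.
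- A smaller sufficient sample size, with no $\ln(n/\epsilon)$ term.

### 1.1 A Concrete Example

Suppose four issues are drawn uniformly from $[0,1]$. Call the sample *bad* if the share of it in some segment $[0,r]$ exceeds $r$ by more than $1/4$. The sample $(0.1,\,0.2,\,0.4,\,0.9)$ is bad, and the last position at which its excess is at least $1/4$ is $r=0.5$.

Stretch $[0,0.5]$ onto $[-0.5,0.5]$ and leave the rest of the line in place. The sample becomes $(-0.3,\,-0.1,\,0.3,\,0.9)$. Nothing has changed to the right of $0.5$, so we can still locate that position and undo the stretch. Three coordinates were scaled by 2, so volume near this sample grew by a factor of 8. The surrounding cube grew only by a factor of $1.5^4\approx5$. For large samples, the gap between these two factors is exponential.

## 2 Problem Definition

We use the model of [2]. Voter $c\in\{1,\dots,n\}$ approves an interval $I_c\subseteq\mathbb R$. The sample $S=(x_1,\dots,x_m)$, with $m\ge1$, consists of independent draws from an arbitrary distribution $P$ on $\mathbb R$. We write $\hat P(J)$ for the fraction of the $x_i$ lying in $J$. The hypothesis class $\mathcal H$ consists of the closed intervals $[a,b]$.

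**Definition 2.1 (Combined Label Function).** The net approval of an issue $x$ is

$$
l(x)=\sum_{c=1}^n\big(2\cdot\mathbf 1\{x\in I_c\}-1\big)\in[-n,n].
$$

**Definition 2.2 (True and Empirical Objectives).** For $R\in\mathcal H$, put

$$
\Phi(R)=\mathbb E_{x\sim P}\big[l(x)\mathbf 1\{x\in R\}\big],\qquad
\hat\Phi_S(R)=\frac1m\sum_{i=1}^m l(x_i)\mathbf 1\{x_i\in R\}.
$$

Let $\hat R_{ERM}$ be any maximizer of $\hat\Phi_S$ over $\mathcal H$.

**Definition 2.3 (Score Error and Discrepancy).** Put

$$
\Delta=\sup_{R\in\mathcal H}|\hat\Phi_S(R)-\Phi(R)|,\qquad D=\sup_J|\hat P(J)-P(J)|,
$$

where $J$ ranges over intervals of every kind.

By dominated convergence, both suprema may be restricted to closed intervals with rational endpoints, so they are measurable.

## 3 Theoretical Analysis

We first bound the volume of the bad samples and then return to the voters. For $y\in\mathbb R^m$, let $N_y(r)$ be the number of coordinates of $y$ that are at most $r$.

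**Lemma 3.1 (Stretching).** *Let $t>0$. Call $u\in[0,1]^m$ bad if $N_u(r)/m>r+t$ for some $r\in[0,1]$. The set of bad points has volume at most*

$$
\frac{(1+2t)^m}{e^{2mt}}\ \le\ \exp\left(-\frac{2mt^2}{1+2t}\right).
$$

*Sketch.* As in Section 1.1, find the last position $r$ at which the excess is at least $t$, and stretch $[0,r]$ onto $[-2t,r]$. This maps the bad set injectively into $[-2t,1]^m$ and multiplies its volume by at least $e^{2mt}$. Appendix A gives the complete proof.

**Theorem 3.2 (Sample Complexity).** *For every $\epsilon>0$,*

$$
\Pr(\Delta>\epsilon)\le2\exp\left(-\frac{m\epsilon^2}{30n^2}\right). \tag{2}
$$

*In particular, let $\delta\in(0,1)$ and suppose that $m$ satisfies either (1) or*

$$
m\ge\frac{30n^2}{\epsilon^2}\ln\frac2\delta. \tag{3}
$$

*Then, with probability at least $1-\delta$, we have $\Delta\le\epsilon$ and $\Phi(\hat R_{ERM})\ge\sup_{R\in\mathcal H}\Phi(R)-2\epsilon$.*

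*Sketch.* Applying the lemma from both ends of the line gives $D\le2t$ with high probability. Each voter contributes at most $3D$ to $\Delta$, so we take $t=\epsilon/(6n)$. Appendix B gives the complete proof.

For the parameters of the experiments in [2], namely $n=100$ and $\epsilon=\delta=0.01$, bound (3) is about seven times smaller than (1).

## 4 Related Work

Blair et al. [2] introduced the model and proved the guarantee under (1). We know of no other published proof. Their argument also applies to bounded label functions that do not come from voter intervals. Their theorem does not need this generality, but Appendix C shows that our lemma provides it too.

Dvoretzky, Kiefer and Wolfowitz [5] and Massart [7] bounded the deviations of the empirical distribution function. Lemma 3.1 is a slightly weaker form of their one-sided inequality, so its statement is not new. We prove it directly, since citing it would conceal the main step. Classifying samples by where they cross a line is also classical, and is a standard route to the exact formula of Smirnov [9] and of Birnbaum and Tingey [3].

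Reeve [8] is closest to us in method. He proves the sharp inequality using the reverse martingale $(1+\lambda)^{-m}(1+\lambda/r)^{N_u(r)}$, Doob's maximal inequality and a minimax argument for choosing $\lambda$. Our volume expansion factor, divided by the volume of the larger cube, is his martingale at $\lambda=2t$. The logarithmic inequality with which we estimate it also appears in his paper. Our lemma can thus be read as a geometric version of his approach, in which disjointness replaces martingale theory and a fixed $\lambda$ replaces the optimization. Le Boudec [6] reports another simplification of the proof of the sharp inequality. We have seen only part of its abstract and make no detailed comparison.

Two textbook methods could also be adapted to this problem. The Glivenko–Cantelli argument applies Hoeffding's inequality on a grid of quantiles, and its union bound retains the logarithm in (1). Symmetrization avoids the logarithm when it is combined with a maximal inequality and an exponential moment bound. The volume comparison needs none of these tools.

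## 5 Conclusion and Future Work

The learning guarantee for consensus intervals follows from one volume comparison and a sum over voters, and the resulting bound improves on the original. Two questions remain.

**Constants:** We bound each voter's error separately. Accounting for cancellation should reduce the constant 30.

**Higher Dimensions:** The stretch can be undone because a line has a last crossing. An analogue for rectangles would extend the method to richer opinion spaces.

## A Proof of Lemma 3.1

Put $r_k=k/m-t$ for $k=0,\dots,m$. Define the *index* of $y\in\mathbb R^m$ as the largest $k$ with $N_y(r_k)\ge k$. It exists because $k=0$ qualifies.

Every bad point $u$ has index greater than $mt$. Indeed, if $j=N_u(r)>m(r+t)$ with $r\ge0$, then $j>mt$ and $r_j>r$, so $N_u(r_j)\ge j$.

Fix $k$ with $mt<k\le m$, so that $0<r_k<1$, and let $B_k$ be the set of points of $[0,1]^m$ with index $k$. Let $T_k:[0,1]^m\to[-2t,1]^m$ be the bijection that, in each coordinate, stretches $[0,r_k]$ affinely onto $[-2t,r_k]$ and fixes $[r_k,1]$ pointwise.

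*The images are disjoint.* The map $T_k$ changes none of the counts $N_u(r_j)$ with $j\ge k$. Every point of $T_k(B_k)$ therefore still has index $k$, so these sets are disjoint for different $k$.

*The images are large.* The thresholds $r_j$ cut $B_k$ into finitely many boxes. Each box has at least $k$ sides contained in $[0,r_k]$. The map $T_k$ lengthens all such sides by the factor $(r_k+2t)/r_k$ and preserves the others. It thus multiplies volume by at least

$$
\left(\frac{r_k+2t}{r_k}\right)^k=\left(\frac{1+mt/k}{1-mt/k}\right)^k\ge e^{2mt},
$$

because $\ln\frac{1+z}{1-z}=2(z+z^3/3+\cdots)\ge2z$ for $0\le z<1$.

Together, these facts give

$$
e^{2mt}\operatorname{vol}(\text{bad points})\le\sum_{k>mt}e^{2mt}\operatorname{vol}(B_k)\le\sum_{k>mt}\operatorname{vol}\big(T_k(B_k)\big)\le(1+2t)^m.
$$

The second bound in the lemma follows from $2t-\ln(1+2t)=\int_0^{2t}\frac{z}{1+z}\,dz\ge\frac{2t^2}{1+2t}$. ∎

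## B Proof of Theorem 3.2

*Intervals.* Generate the sample as $x_i=Q(u_i)$, where the $u_i$ are independent and uniform on $(0,1)$ and $Q(v)=\inf\{x:P((-\infty,x])\ge v\}$ is the quantile function of $P$. Since $Q$ is nondecreasing and $Q(u_i)$ has law $P$, the preimage of any interval $J$ is an interval of length $P(J)$.

Suppose that neither $(u_i)_i$ nor $(1-u_i)_i$ is bad. Then, for all $r\in[0,1]$,

$$
r-t\le\frac{\#\{i:u_i<r\}}m\le\frac{\#\{i:u_i\le r\}}m\le r+t.
$$

Subtracting at the two endpoints, the fraction of the $u_i$ in any subinterval of $[0,1]$ is within $2t$ of its length. Applied to the intervals $Q^{-1}(J)$, this gives $D\le2t$. Both vectors are uniform on the cube, so Lemma 3.1 yields, for every $t>0$,

$$
\Pr(D>2t)\le2\exp\left(-\frac{2mt^2}{1+2t}\right). \tag{4}
$$

*Voters.* By Definitions 2.1 and 2.2,

$$
\Phi(R)=\sum_{c=1}^n\big(2P(R\cap I_c)-P(R)\big),
$$

and $\hat\Phi_S(R)$ is the same expression with $\hat P$ in place of $P$. Both $R$ and $R\cap I_c$ are intervals, possibly empty, so $\Delta\le3nD$.

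*Constants.* Since $\Delta\le2n$ always holds, we may assume $\epsilon<2n$. Take $t=\epsilon/(6n)<1/3$. Then $\Delta>\epsilon$ forces $D>2t$, and

$$
\frac{2t^2}{1+2t}\ge\frac{6t^2}5=\frac{\epsilon^2}{30n^2}.
$$

Thus (4) gives (2), whose right-hand side is at most $\delta$ under (3). Condition (1) implies (3), since $32>30$, $12e>2$ and $\ln(32en/\epsilon)>0$.

Finally, whenever $\Delta\le\epsilon$, every $R\in\mathcal H$ satisfies

$$
\Phi(\hat R_{ERM})\ge\hat\Phi_S(\hat R_{ERM})-\epsilon\ge\hat\Phi_S(R)-\epsilon\ge\Phi(R)-2\epsilon.\qquad∎
$$

## C Extension to Arbitrary Bounded Labels

This appendix is not needed for Theorem 3.2.

**Proposition C.1.** *If $l$ is any Borel function with $|l|\le n$, then $\Pr(\Delta>\epsilon)\le3\exp\big(-m\epsilon^2/(32n^2)\big)$ for all $\epsilon>0$. In particular, (1) still suffices.*

*Proof.* Let $s$ be uniform on $[-n,n]$ and put $A_s=\{x:l(x)>s\}$. Then

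$$
l(x)\mathbf 1\{x\in R\}=n\,\mathbb E_s\big[\mathbf 1\{x\in R\cap A_s\}-\mathbf 1\{x\in R\setminus A_s\}\big].
$$

We move $A_s$ to a separate part of the line, a familiar device (compare [4, Appendix G.5]). Under the map $h_s(x)=\arctan x+\pi\mathbf 1\{x\in A_s\}$, both $R\cap A_s$ and $R\setminus A_s$ are preimages of intervals. Hence $\Delta\le2n\,\mathbb E_sD_s$, where $D_s$ is the discrepancy of the i.i.d. sample $(h_s(x_i))_i$ from its own law.

Fix $s$. Since $D_s\le1$, inequality (4) gives $\Pr(D_s>v)\le2e^{-mv^2/4}$ for all $v>0$. It follows that

$$
\mathbb E\,e^{mD_s^2/8}\le1+\int_1^\infty2y^{-2}\,dy=3.
$$

Jensen's inequality in $s$ and Fubini's theorem now give $\mathbb E\,e^{m\Delta^2/(32n^2)}\le3$, and Markov's inequality gives the tail bound. Since $3<12e$, the sufficiency of (1) follows as in Appendix B. ∎
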